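\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\divr}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Hodge}{\mathbb H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
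\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}

\title{Frozen Orbits in the Spectral Exterior Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral exterior calculus (SEC) learns a vector field on a closed manifold by least squares in a redundant frame built from $L$ Laplace--Beltrami eigenfunctions, after discarding the eigenvalues of the Gram matrix that lie below a threshold $\eta_L$. We determine how fast this threshold may be removed if the learned system is to have the correct orbits. If $\eta_L$ stays above some negative power of $L$, all orbits converge. For every other nonincreasing threshold, including exact least squares, the learned dynamics can freeze. Specifically, for any smooth vector field and a Baire-generic embedding of the manifold in data space, there is a sequence of resolutions along which the entire learned orbit of almost every non-equilibrium point shrinks to that point. This occurs while the $L^2$ error of the vector field decays faster than every power of $L$. The result covers surfaces in $\R^d$ for all $d\ge3$, and manifolds of dimension $m\ge3$ in $\R^d$ for $d\ge m(m+3)/2$.
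\end{abstract}

\section{Introduction}

Consider a dynamical system
\[
  \dot x(t)=V(x(t))
\]
on a closed manifold $\M$, observed through an embedding $F\colon\M\to\R^d$. A common way to learn such a system is to fit $V$ by least squares and then integrate the fitted vector field. The fit controls a mean-square error, whereas prediction depends on the values of the field along individual curves. The two notions of accuracy need not agree.

Das, Giannakis, Gu, and Slawinska \cite{DGGS} perform the fit using the spectral exterior calculus (SEC) of Berry and Giannakis \cite{BG}. Their hypothesis space is
\begin{equation}\label{eq:HL}
  \Hodge_L=\spn\{\phi_i\nabla\phi_j:\ 0\le i<L,\ 1\le j\le J\},
\end{equation}
where the $\phi_i$ are the Laplace--Beltrami eigenfunctions of the metric induced by $F$, and $J$ is fixed. Related spanning sets are used in \cite{JL}. Before the normal equations are solved, the eigenvalues of the Gram matrix not exceeding a threshold $\eta$ are discarded. In \cite{DGGS} this threshold has an auxiliary role: their $L^2$ convergence theorem sends $\eta\to0$ first, producing the best fit $V^{(L)}\in\Hodge_L$, and then $L\to\infty$. They also bound the mean error of orbits \cite[Proposition~5.6]{DGGS}, and note that the bound does not yield convergence on a fixed time interval.

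The available theory of redundant frames suggests that the threshold matters mainly for numerical stability. Adcock and Huybrechs \cite{AH} show that truncated Gram matrices can be arbitrarily ill-conditioned, and that thresholding gives a computable surrogate for the best fit, with error bounds in the Hilbert space norm. For the Fourier extension frame, Webb, Copp\'e, and Huybrechs \cite{WCH} prove that the exact best fit of a smooth function converges uniformly, faster than every power of the resolution. On the dynamical side, stability of flows under perturbations that are small in an integral norm is known when the flows have bounded compression \cite{CDL}. Without such a bound it fails, since a field can be altered on a thin layer so as to block its orbits; see \cite{Zhou} for related counterexamples in generative modeling. Examples of this kind say nothing about whether an exact minimizer in a natural hypothesis space can misbehave.

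\subsection{Our approach}

We ask how fast the threshold $\eta=\eta_L$ may tend to zero if the SEC is to reproduce the orbits of $V$. Our main result, Theorem~\ref{thm:main}, gives a necessary and sufficient condition for smooth $V\not\equiv0$ and nonincreasing $\eta_L\to0$:
\begin{itemize}
  \item If $\eta_L\ge L^{-A}$ for some $A$ and all large $L$, then the learned orbits converge to the true ones for every embedding.
  \item Otherwise, for a generic embedding, there are resolutions $L_n\to\infty$ at which the learned orbit of almost every non-equilibrium point stays, for all time, in a set of vanishing diameter.
\end{itemize}
The second case includes the best fits $V^{(L)}$. It applies to every such $V$, for instance to an irrational rotation on a torus in $\R^3$. Along $L_n$, the mean orbit error is asymptotically no smaller than that of the forecast that nothing moves (Corollary~\ref{cor:mean}).

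The first case has a short proof, and most of the paper concerns the second. Its mechanism is as follows. The gradients $\nabla\phi_1,\dots,\nabla\phi_J$ satisfy relations $\sum_jf_j\nabla\phi_j=0$ with smooth coefficients. Truncating the $f_j$ gives a combination of the generators in \eqref{eq:HL} that nearly vanishes. After a perturbation of the metric of tiny amplitude $\sigma$, the same combination is approximately $\sigma$ times a field determined by the shape of the perturbation. The linear space $\Hodge_L$ does not see the factor $\sigma$. We arrange that this field is the sum of a weak oscillation (a \emph{ripple}) and a term of order one concentrated near hypersurfaces (a \emph{wall}). A small change of coordinates gives $V$ the same ripple. The regression then accepts the wall in order to fit the ripple, because the wall has negligible $L^2$ norm.

The difficulty is that there are many other near-relations, which might cancel the wall. We exclude this by designing ripples that lift all the singular values of the frame simultaneously, to within a fixed power of $L$ of the ripple amplitude (Proposition~\ref{prop:lift}). Proving generic spectral properties by perturbing the metric goes back to Uhlenbeck \cite{Uhlenbeck}. The closest precedent for our step is the theorem of F\"urst, Hekkelman, and Leimbach \cite{FHL} that products of eigenfunctions are generically linearly independent. Their proof extracts information from the leading symbols of the first variation. We use that idea to all orders, and with bounds polynomial in $L$.

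\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:pert} computes the response of the frame to perturbations of the geometry, and Section~\ref{sec:walls} uses it to place walls in the best fit. The main theorem is stated and proved in Section~\ref{sec:conv}, and its scope is discussed in Section~\ref{sec:disc}. Appendix~\ref{app} contains the proof of an algebraic identity, Proposition~\ref{prop:inverse}.

\section{Preliminaries and notation}\label{sec:prelim}

\begin{assumption}\label{A1}
The manifold $\M$ is smooth, closed, connected, and of dimension $m\ge2$. The vector field $V$ is $C^\infty$, and $\Omega=\{x:V(x)\ne0\}$ is nonempty.
\end{assumption}

\begin{assumption}\label{A2}
Either $m=2$ and $d\ge3$, or $d\ge m(m+3)/2$.
\end{assumption}

The flow of $V$ is denoted by $\Phi^t$. The symbols $\dist$, $\diam$, and $\vol$ refer to a fixed background metric. The smooth embeddings $F\colon\M\to\R^d$ form a Baire space in the $C^\infty$ topology. We fix a real-analytic structure on $\M$; analytic embeddings are then dense \cite{Hirsch}.

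An embedding induces a metric $g=\langle\cdot,\cdot\rangle$, a volume measure $\nu$, the Hilbert space $\Hodge$ of square-integrable vector fields, and the Laplacian $\Delta=-\divr\nabla$. Let $\phi_0,\phi_1,\dots$ be real orthonormal eigenfunctions, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. We write $\Pi_L$ for the orthogonal projection onto $E_L=\spn\{\phi_0,\dots,\phi_{L-1}\}$. The $L^2$ and uniform norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. A dot denotes Euclidean contraction in $\R^J$ or $\R^d$, and scalar operators act componentwise.

\begin{definition}
An integer $J$ is \emph{admissible} if $\lambda_J<\lambda_{J+1}$ and $\Psi=(\phi_1,\dots,\phi_J)\colon\M\to\R^J$ is an immersion.
\end{definition}

By Parseval's identity, the frame operator of $\{\phi_i\nabla\phi_j:i\ge0,\ 1\le j\le J\}$ is the bundle map $SW=\sum_j\langle W,\nabla\phi_j\rangle\nabla\phi_j$. The immersion condition is therefore equivalent to the frame property, which holds for all large $J$ \cite{BG}. For fixed $J$, admissibility is an open condition on $F$.

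Let $T_L\colon\Hodge\to\R^{LJ}$ take inner products with the generators in \eqref{eq:HL}. The Gram matrix is $G_L=T_LT_L^*$, with orthonormal eigenvectors $u_k$ and eigenvalues $\gamma_k$. With $S_L=T_L^*T_L$, the SEC approximation at threshold $\eta\ge0$ is
\begin{equation}\label{eq:VL}
  V^{(L,\eta)}=\sum_{\gamma_k>\eta}\gamma_k^{-1}\langle T_L^*u_k,V\rangle_\Hodge\,T_L^*u_k=\mathbf 1_{(\eta,\infty)}(S_L)V .
\end{equation}
This is the scheme of \cite{DGGS} with exact eigenfunctions and inner products. For $\eta=0$ it gives the orthogonal projection $V^{(L)}$ of $V$ onto $\Hodge_L$. It is independent of the choice of eigenbasis when $J$ is admissible and $\lambda_{L-1}<\lambda_L$.

\begin{assumption}\label{A3}
The thresholds $\eta_L\ge0$ are nonincreasing and tend to $0$.
\end{assumption}

We call $(\eta_L)$ \emph{polynomial} if $\eta_L\ge L^{-A}$ for some $A$ and all large $L$. We abbreviate $V_L=V^{(L,\eta_L)}$ and denote the flow of $V_L$ by $\Phi_L^t$.

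Constants $C$, and those implied by $O(\cdot)$, never depend on $L$. The notation $O(L^{-\infty})$ means $O(L^{-K})$ for every $K$. Weyl's law gives $\lambda_L\asymp L^{2/m}=O(L)$. Together with the Sobolev embedding, it yields
\begin{equation}\label{eq:bern}
  \|u\|_{C^s}\le C_sL^{s+m}\|u\|\quad(u\in E_L),\qquad
  \|u-\Pi_Lu\|_{C^s}=O(L^{-\infty})\quad(u\in C^\infty(\M)),
\end{equation}
the latter uniformly on bounded subsets of $C^\infty(\M)$. If $u$ is supported in a fixed compact set on which $d\theta\ne0$, integration by parts gives
\begin{equation}\label{eq:ibp}
  \Bigl|\int_\M e^{i\omega\theta}u\,d\nu\Bigr|\le C_s\,\omega^{-s}\|u\|_{C^s}.
\end{equation}
Finally, we call $L$ \emph{gapped} if $\lambda_L-\lambda_{L-1}\ge1/L$. For large $L_0$, the interval $(L_0,L_0^2]$ contains a gapped integer. Otherwise $\lambda_{L_0^2}-\lambda_{L_0}\le\log L_0$, contrary to Weyl's law.

\section{Perturbation framework}\label{sec:pert}

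Throughout this section, $F$ and an admissible $J$ are fixed, and $L$ is large and gapped. The letter $c$ denotes integer exponents that depend only on $m$.

\subsection{First variation of the frame}

For a symmetric $2$-tensor $h$, let $|h|=\|h\|_{C^{m+2}}$. Primes will mark objects associated with the metric $g'=g+h$. The first variation of the Laplacian is
\begin{equation}\label{eq:Ah}
  A_hu=\langle h,\nabla^2u\rangle+\langle\divr h-\tfrac12d\tr h,\,du\rangle .
\end{equation}
For $K\in\{J+1,L\}$, define $X^h_K$ on $E_K$ by
\[
  X^h_K\phi_i=-(\Delta-\lambda_i)^{-1}(I-\Pi_K)A_h\phi_i,\qquad i<K .
\]
For $f=(f_1,\dots,f_J)\in E_L^J$, define the $1$-forms
\[
  \cT_hf=\Pi_L'f\cdot d(\Pi'_{J+1}\Psi),\qquad
  \cS_hf=X_L^hf\cdot d\Psi+f\cdot d(X^h_{J+1}\Psi).
\]
Thus $\cT_0f=f\cdot d\Psi$, and the vector field that is $g'$-dual to $\cT_hf$ belongs to $\Hodge_L'$. The operator $\cS_h$ is linear in $h$, and we extend it to complex $h$.

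\begin{lemma}\label{lem:var}
We have $\|\cS_hf\|_\infty\le L^c|h|\,\|f\|$. If $h$ is real and $|h|\le L^{-c}$, then $J$ is admissible for $g'$, $\lambda'_{L-1}<\lambda'_L$, and
\[
  \|\cT_hf-\cT_0f-\cS_hf\|_\infty\le L^c|h|^2\|f\| .
\]
\end{lemma}

\begin{proof}
We use Riesz projections \cite{Kato} on the Sobolev space $H^{m+1}\subset C^1$. As maps $H^{m+3}\to H^{m+1}$, we have $A_h=O(|h|)$ and $\Delta'-\Delta-A_h=O(|h|^2)$. The circle $|z|=(\lambda_{L-1}+\lambda_L)/2$ has length $O(L)$, and on it the resolvent $(z-\Delta)^{-1}\colon H^{m+1}\to H^{m+3}$ has norm $O(L^2)$. By the Neumann series, the circle avoids the spectrum for all the metrics $g+th$, $0\le t\le1$. It therefore encloses exactly $L$ eigenvalues of $\Delta'$, and
\[
  \Pi_L'=\Pi_L+\frac1{2\pi i}\oint(z-\Delta)^{-1}A_h(z-\Delta)^{-1}\,dz+O(L^7|h|^2)
\]
on $H^{m+1}$. The integral term is $O(L^5|h|)$, and by residues it agrees with $X^h_L$ on $E_L$. The same argument applies to $\Pi'_{J+1}$ with a fixed circle. In particular, $\Pi'_{J+1}\Psi$ is $C^1$-close to $\Psi$ and is an immersion. Multiplying the two expansions and using \eqref{eq:bern} proves the lemma.
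\end{proof}

The next lemma reduces the computation of $X^h_K$ to a commutator equation.

\begin{lemma}\label{lem:comm}
Let $Y$ be a differential operator and put $\cE=\Delta Y-Y\Delta+A_h$. For $K\in\{J+1,L\}$ and $u\in E_K$,
\[
  \|X^h_Ku-Yu\|_{C^1}\le L^c\|u\|\max_{i,k<L}\Bigl(\|\cE\phi_i\|_{L^{2m}}+\Bigl|\int_\M\phi_kY\phi_i\,d\nu\Bigr|\Bigr).
\]
\end{lemma}

\begin{proof}
For $i<K$, let $R_i=(\Delta-\lambda_i)^{-1}(I-\Pi_K)$. Applying $R_i$ to $(\Delta-\lambda_i)Y\phi_i=\cE\phi_i-A_h\phi_i$ gives
\[
  X_K^h\phi_i-Y\phi_i=-\Pi_KY\phi_i-R_i\cE\phi_i .
\]
By \eqref{eq:bern}, it suffices to bound $R_i\colon L^{2m}(\nu)\to C^1$ by a power of $L$. If $v=R_iw$, then $\|v\|\le L\|w\|$ and $\Delta v=\lambda_iv+w-\Pi_Kw$. Elliptic regularity and the embedding $W^{2,2m}\subset C^1$ give $\|v\|_{C^1}\le C(L\|v\|_\infty+L^m\|w\|_{L^{2m}})$. Now insert $\|v\|_\infty\le\rho\|v\|_{C^1}+C\rho^{-m/2}\|v\|$, with $\rho$ a small multiple of $1/L$.
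\end{proof}

\subsection{Ripples and walls}

\begin{definition}
A real function $\theta$ and a real symmetric $2$-tensor $\kappa$, both smooth, form an \emph{adapted pair} if $\nabla\theta$ has unit length near $\supp\kappa$ and $\kappa(\nabla\theta,\cdot)=\frac12(\tr\kappa)\,d\theta$.
\end{definition}

Given such a pair, put $P=A_\kappa$. By \eqref{eq:Ah}, $A_{\beta(\theta)\kappa}=\beta(\theta)P$ for every smooth profile $\beta$. Let $\cN u=2\langle\nabla\theta,\nabla u\rangle-(\Delta\theta)u$, and define
\begin{equation}\label{eq:Pn}
  P_{-1}=0,\qquad P_0=P,\qquad P_n=-\cN P_{n-1}+[\Delta,P_{n-2}]\quad(n\ge1).
\end{equation}
By induction, $P_n$ annihilates constants, has coefficients supported in $\supp\kappa$, and equals $(-2\nabla_{\nabla\theta})^nP$ up to an operator of order $n+1$. For $f\in C^\infty(\M,\R^J)$ and $n\ge0$, set
\begin{equation}\label{eq:Dn}
  D_nf=(f\cdot P_n\Psi)\,d\theta+f\cdot d(P_{n-1}\Psi)+P_{n-1}f\cdot d\Psi .
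\end{equation}

\begin{lemma}\label{lem:wkb}
Let $(\theta,\kappa)$ be adapted and let $f\in E_L^J$.
\begin{enumerate}
\item[(a)] If $h=e^{\zeta\theta}\kappa$ with $\zeta=\pm i\omega$ and $\omega\ge L$, then for every integer $N\ge-1$,
\[
  \Bigl\|\cS_hf-e^{\zeta\theta}\sum_{n=0}^N\zeta^{-n-1}D_nf\Bigr\|_\infty\le C_NL^c(L/\omega)^{N+2}\|f\| .
\]
\item[(b)] If $h=\delta^{-1}b''(\theta/\delta)\kappa$ with $b\in C_c^\infty((-1,1))$ and $0<\delta<1$, then
\[
  \|\cS_hf-b'(\theta/\delta)(f\cdot P\Psi)\,d\theta\|_\infty+\|\cS_hf\|\le CL^c\delta^{1/(2m)}\|f\| .
\]
\end{enumerate}
The constants are independent of $\omega$ and $\delta$.
\end{lemma}

\begin{proof}
(a) Take $Y=e^{\zeta\theta}\sum_{n=0}^{N+1}\zeta^{-n-2}P_n$. Near $\supp\kappa$ we have $e^{-\zeta\theta}\Delta e^{\zeta\theta}=-\zeta^2-\zeta\cN+\Delta$, so \eqref{eq:Pn} gives
\[
  \cE=e^{\zeta\theta}\bigl(\zeta^{-N-2}P_{N+2}+\zeta^{-N-3}[\Delta,P_{N+1}]\bigr).
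\]
This operator has order at most $N+4$. By \eqref{eq:bern} and \eqref{eq:ibp}, the maximum in Lemma~\ref{lem:comm} is at most $C_NL^c(L/\omega)^{N+2}$. Up to the stated error, $\cS_hf$ therefore equals $Yf\cdot d\Psi+f\cdot d(Y\Psi)$. For $n\le N$, the coefficient of $e^{\zeta\theta}\zeta^{-n-1}$ in this expression is $D_nf$. The remaining terms are within the error by \eqref{eq:bern}.

(b) Take $Y=\delta b(\theta/\delta)P$. Then $\cE=-b'(\theta/\delta)\cN P+\delta b(\theta/\delta)[\Delta,P]$. The coefficients of $Y$ and $\cE$ are bounded and supported in a set of volume $O(\delta)$, so the maximum in Lemma~\ref{lem:comm} is at most $CL^c\delta^{1/(2m)}$. Moreover,
\[
  Yf\cdot d\Psi+f\cdot d(Y\Psi)=b'(\theta/\delta)(f\cdot P\Psi)\,d\theta+O(\delta L^{m+2}\|f\|)
\]
uniformly, and the first term on the right has $L^2$ norm $O(\delta^{1/2}L^m\|f\|)$.
\end{proof}

From now on we fix one value $c\ge m$ for which Lemmas~\ref{lem:var} and~\ref{lem:wkb} hold.

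\subsection{Realization by embeddings}

The metric induced by $F+w$ is $g+\cL w+dw\cdot dw$, where $\cL w=dF\cdot dw+dw\cdot dF$. As in Nash's work \cite{Nash}, we invert $\cL$ by means of the second fundamental form. An approximate inverse is enough here.

A unit vector $\xi\in T_x\M$ is \emph{flexible} if every quadratic form on $\xi^\perp$ is the restriction of $\mathbf n\cdot\nabla^2F(x)$ for some normal vector $\mathbf n$. Flexible vectors form an open subset of the unit tangent bundle. Being given by an algebraic rank condition, this subset is either empty or dense in each fiber. We call $F$ \emph{flexible} if every fiber contains a flexible vector.

\begin{lemma}\label{lem:flex}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{A2}, flexible embeddings are open and dense.
\item[(b)] Suppose that $\nabla\theta$ is flexible on the support of a symmetric tensor $\kappa$. For every $K\ge1$ there are $w_0,\dots,w_K\in C^\infty(\M,\R^d)$ and a tensor $\hat\kappa$ supported in $\supp\kappa$ such that, for every smooth $\beta$,
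\[
  \cL\Bigl(\sum_{l=0}^K\beta^{(l)}(\theta)w_l\Bigr)=\beta^{(K)}(\theta)\kappa+\beta(\theta)\hat\kappa .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Openness follows from compactness. For $m=2$, a fiber has no flexible vector only if the second fundamental form vanishes there. This is a condition of codimension $3(d-2)>2$ on the $2$-jet of $F$. If $d\ge m(m+3)/2$, take $\xi^\perp$ to be a coordinate hyperplane in a chart. Failure of flexibility of $\xi$ has codimension $(d-m)-m(m-1)/2+1>m$. In both cases the jet transversality theorem \cite{Hirsch} gives density.

(b) Choose a smooth normal field $\mathbf n$ with $-2\mathbf n\cdot\nabla^2F=\kappa$ on $(\nabla\theta)^\perp$. Then $\kappa=-2\mathbf n\cdot\nabla^2F+d\theta\otimes y^\flat+y^\flat\otimes d\theta$ for a vector field $y$, and both $\mathbf n$ and $y$ can be taken supported in $\supp\kappa$. It follows that
\[
  \cL\bigl(\beta'(\theta)\mathbf n+\beta(\theta)F_*y\bigr)=\beta'(\theta)\kappa+\beta(\theta)\cL(F_*y).
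\]
This is the case $K=1$. For $K>1$, apply the case $K-1$ to $\beta'$, and cancel its remainder using the case $K=1$.
\end{proof}

\section{Walls in the best fit}\label{sec:walls}

In this section $F$ is analytic and flexible, and $J$ is admissible.

\subsection{Lifting the singular values}

The operators $D_n$ of finitely many adapted pairs recover everything that the map $f\mapsto f\cdot d\Psi$ loses.

\begin{proposition}\label{prop:inverse}
Let $\cO$ be an open subset of the unit tangent bundle that is dense in every fiber. There are finitely many adapted pairs $(\theta_a,\kappa_a)$ with $\nabla\theta_a\in\cO$ on $\supp\kappa_a$, an integer $N\ge0$, and real differential operators $R$ and $R_{an}$, such that
\begin{equation}\label{eq:inverse}
  f=R(f\cdot d\Psi)+\sum_a\sum_{n=0}^NR_{an}D_{an}f,\qquad\forall f\in C^\infty(\M,\R^J).
\end{equation}
Here $D_{an}$ is the operator \eqref{eq:Dn} of the $a$th pair, and the coefficients of $R_{an}$ are supported in $\supp\kappa_a$.
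\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Choose pairwise distinct positive integers $\ell_{ar}$, for all $a$ and $0\le r\le N$, and define
\begin{equation}\label{eq:rip}
  \zeta_{ar}=i\ell_{ar}\omega,\qquad h^{\rm rip}=\sum_{a,r}\bigl(e^{\zeta_{ar}\theta_a}+e^{-\zeta_{ar}\theta_a}\bigr)\kappa_a,\qquad\cS=\cS_{h^{\rm rip}} .
\end{equation}

\begin{proposition}\label{prop:lift}
There are integers $q>c+m$ and $p\ge2q$ with the following property. Let $\omega=L^q$ and $t=L^{-K}$, where $K\ge0$ is any fixed number. Then, for all sufficiently large gapped $L$,
\[
  \|\cS f\|_\infty\le\|f\|,\qquad\|\cT_0f+t\,\cS f\|\ge tL^{-p}\|f\|,\qquad\forall f\in E_L^J .
\]
\end{proposition}

It is essential for what follows that $p$ does not depend on $K$.

\begin{proof}
Let $\|f\|=1$, and let $\mu$ bound the orders of $R$ and $R_{an}$. Put $q=c+m+\mu+N+3$ and $p=q(N+2)$. Lemma~\ref{lem:wkb}(a), with an empty sum, gives $\|\cS f\|_\infty=O(L^{c+1}/\omega)$. This proves the first claim.

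By Vandermonde's determinant, there are numbers $v_{anr}=O(\omega^{N+1})$ such that $\sum_rv_{anr}\zeta_{ar}^{-n'-1}$ equals $1$ for $n'=n$ and $0$ for every other $n'\in\{0,\dots,N\}$. Define the test form
\[
  \tau=\sum_{a,n,r}v_{anr}\,e^{-\zeta_{ar}\theta_a}R_{an}^*f ,
\]
where $*$ denotes the formal adjoint. The forms $R^*f$ and $R_{an}^*f$ have $C^s$ norms $O(L^{s+\mu+m})$.

Write $(\cdot,\cdot)$ for the bilinear $L^2$ pairing, and expand $\cS f$ in $(\cS f,\tau)$ to order $N$ by Lemma~\ref{lem:wkb}(a). The resulting integrals have phases $\omega(\pm\ell_{a'r'}\theta_{a'}-\ell_{ar}\theta_a)$ and amplitudes supported in $\supp\kappa_a\cap\supp\kappa_{a'}$. On that set both gradients are unit vectors. Hence the gradient of the phase has length at least $\omega$, unless the sign is $+$ and $(a',r')=(a,r)$. Each integration by parts in a nonstationary integral gains a factor $L/\omega\le1/L$, so all these integrals are $O(L^{-\infty})$. The choice of $v_{anr}$ now gives
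\[
  (\cS f,\tau)=\sum_{a,n}(D_{an}f,R_{an}^*f)+O\bigl(L^{c+N+2+\mu+m}/\omega\bigr),
\]
and the error is $O(1/L)$. The same integration by parts shows that $(\cT_0f,\tau)=O(L^{-\infty})$. Also, $(\cS f,R^*f)=O(1/L)$. By \eqref{eq:inverse},
\[
  (\cT_0f+t\,\cS f,\ R^*f+t^{-1}\tau)=\|f\|^2+o(1)=1+o(1).
\]
Since $\|R^*f+t^{-1}\tau\|=O(t^{-1}\omega^{N+1}L^{\mu+m})=o(t^{-1}L^p)$, the second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Forcing the regression to use a wall}

\begin{proposition}\label{prop:wall}
Let $f^0\in C^\infty(\M,\R^J)$ satisfy $f^0\cdot d\Psi=0$ and $\supp f^0\subset\Omega$. Let $(\psi_l,\tilde\kappa_l)$ be finitely many adapted pairs, with $\nabla\psi_l$ flexible on $\supp\tilde\kappa_l$. Let $b=b_0^{(m+2)}$ with $b_0\in C_c^\infty((-1,1))$, and let $k\ge1$. Then there is $A>0$ and, for all large gapped $L$, an embedding $F_L$, a diffeomorphism $\varphi_L$ of $\M$, and $\delta_L>0$ such that:
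\begin{enumerate}
\item[(i)] $F_L\to F$ and $\varphi_L\to\mathrm{id}$ in $C^k$, and $\delta_L\to0$.
\item[(ii)] For $F_L$, the integer $J$ is admissible, $\lambda_{L-1}<\lambda_L$, and all eigenvalues of $G_L$ are at least $L^{-A}$.
\item[(iii)] The best fit $V^{(L)}$ of $V$ for the embedding $F_L$ satisfies, uniformly on $\M$,
\begin{equation}\label{eq:wall}
  \varphi_L^*V^{(L)}=V+\sum_lb'(\psi_l/\delta_L)\,\langle\tilde\kappa_l,f^0\cdot\nabla^2\Psi\rangle\,\nabla\psi_l+o(1).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\cO$ consist of the flexible $\xi\in T_x\M$ for which either $\langle V(x),\xi\rangle\ne0$ or $x\notin\supp f^0$. This set is open, and dense in every fiber. Apply Propositions~\ref{prop:inverse} and~\ref{prop:lift}, and set
\[
  \omega=L^q,\qquad\epsilon=L^{-4p-1}\omega^{-k-1},\qquad\delta=\delta_L=\epsilon^{4m},\qquad\sigma=\delta^{2m+k+9}.
\]
Let $h^{\rm wall}=\sum_l\delta^{-1}b''(\psi_l/\delta)\tilde\kappa_l$ and $\cW=\cS_{h^{\rm wall}}$. By Lemma~\ref{lem:wkb}(b),
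\begin{equation}\label{eq:W}
  \|\cW f\|_\infty\le L^p\|f\|,\qquad\|\cW f\|\le L^p\epsilon^2\|f\|,\qquad\forall f\in E_L^J .
\end{equation}

\emph{Step 1: Perturbing the embedding.} Apply Lemma~\ref{lem:flex}(b) to each term of $h^{\rm wall}$, with $K=m+4$ and $\beta(s)=\delta^{m+3}b_0(s/\delta)$. Apply it to each term $e^{\zeta\theta_a}\kappa_a$ of $h^{\rm rip}$, with $\beta(s)=\zeta^{-K}e^{\zeta s}$ and a fixed $K$ so large that $\omega^{m+2-K}\le\delta$. This gives a real map $w$ with
\[
  |\cL w-\epsilon h^{\rm rip}-h^{\rm wall}|=O(\delta),\qquad\|w\|_{C^s}=O(\delta^{-s-1})\quad\text{for each }s .
\]
Put $F'=F+\sigma w$, so that $F'\to F$ in $C^k$. Its metric $g'=g+h$ has $h=\sigma\cL w+\sigma^2dw\cdot dw$. Hence
\[
  |h-\sigma\epsilon h^{\rm rip}-\sigma h^{\rm wall}|=O(\sigma\delta),\qquad|h|=O(\sigma\delta^{-m-3}).
\]
Since $|h|^2=O(\sigma\delta)$ and $L^c\delta\le\epsilon^2$, Lemma~\ref{lem:var} gives, in the uniform norm,
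\begin{equation}\label{eq:Th}
  \cT_hf=\cT_0f+\sigma\epsilon\,\cS f+\sigma\cW f+O(\sigma\epsilon^2\|f\|).
\end{equation}

\emph{Step 2: Two bounds on the hypothesis space.} Proposition~\ref{prop:lift} with $t=\sigma\epsilon$, together with \eqref{eq:W} and \eqref{eq:Th}, yields
\begin{equation}\label{eq:low}
  \|\cT_hf\|\ge\tfrac12\sigma\epsilon L^{-p}\|f\| .
\end{equation}
Expanding $\Pi'_Lf$ and $\Pi'_{J+1}\Psi$ in eigenfunctions of $\Delta'$, we may write $\cT_hf=\sum_{ij}\alpha_{ij}\phi_i'\,d\phi_j'$, where $f\mapsto\alpha\in\R^{LJ}$ is linear with norm $O(1)$. This map is injective by \eqref{eq:low}, and so it is bijective. Therefore every element of $\Hodge'_L$ is $g'$-dual to some $\cT_hf$. Moreover, all eigenvalues of $G_L'$ are at least $C^{-1}\sigma^2\epsilon^2L^{-2p}\ge L^{-A}$, for a suitable $A$.

Next, by Sobolev interpolation, every $1$-form $u$ satisfies
\[
  \|u\|_\infty\le C\|u\|_{H^m}\le C_s\bigl(L^{2m}\|u\|+L^{2m-2s}\|u\|_{H^s}\bigr),\qquad s>m .
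\]
Taking $u=\cT_0f$ and a large fixed $s$, we get from \eqref{eq:bern} that $\|\cT_0f\|_\infty\le L^p\|\cT_0f\|+\sigma\|f\|$. By \eqref{eq:W}--\eqref{eq:low},
\[
  \|\cT_hf-\cT_0f\|_\infty+\sigma\|f\|\le C\sigma L^p\|f\|\le C\epsilon^{-1}L^{2p}\|\cT_hf\| .
\]
Combining the last two bounds, we obtain
\begin{equation}\label{eq:nik}
  \|W\|_\infty\le C\epsilon^{-1}L^{3p}\|W\|,\qquad\forall W\in\Hodge'_L .
\end{equation}

\emph{Step 3: An element of $\Hodge_L'$ with walls.} Since $\Psi$ is an immersion, there is a smooth $f^1$ with $f^1\cdot d\Psi=V^\flat$. Let $U\in\Hodge_L'$ be $g'$-dual to $\cT_h(\Pi_Lf^1+\sigma^{-1}\Pi_Lf^0)$. By \eqref{eq:bern}, $\cT_0\Pi_Lf^1=V^\flat+O(L^{-\infty})$ and $\cT_0\Pi_Lf^0=O(L^{-\infty})$. As $\sigma$ is a fixed power of $L$, \eqref{eq:Th} gives
\begin{equation}\label{eq:U}
  U=V+\epsilon(\cS\Pi_Lf^0)^\sharp+(\cW\Pi_Lf^0)^\sharp+O(\epsilon^2)
\end{equation}
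uniformly. Here indices are raised with $g$, which differs from using $g'$ by $O(L^p|h|)=O(\epsilon^2)$. Because $f^0\cdot d\Psi=0$, formula \eqref{eq:Ah} gives $f^0\cdot A_{\tilde\kappa_l}\Psi=\langle\tilde\kappa_l,f^0\cdot\nabla^2\Psi\rangle$. By Lemma~\ref{lem:wkb}(b), $U$ is therefore equal to the right-hand side of \eqref{eq:wall}.

\emph{Step 4: Giving $V$ the same ripple.} Use Lemma~\ref{lem:wkb}(a) to a sufficiently high order, and replace $\Pi_Lf^0$ by $f^0$ using \eqref{eq:bern}. Up to $O(L^{-3p-1})$, the field $(\cS\Pi_Lf^0)^\sharp$ is then a fixed finite sum of terms $\zeta^{-n-1}e^{\zeta\theta_a}z$ and their conjugates, where $\zeta=\zeta_{ar}$ and $z=(D_{an}f^0)^\sharp$. The field $z$ is supported in $\supp\kappa_a\cap\supp f^0$, where $V\theta_a\ne0$ by the choice of $\cO$. Define $y_1=-z/V\theta_a$ and $y_{j+1}=[y_j,V]/V\theta_a$. Since $[e^{\zeta\theta_a}y,V]=e^{\zeta\theta_a}([y,V]-\zeta(V\theta_a)y)$, we have
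\[
  \Bigl[e^{\zeta\theta_a}\sum_{j=1}^K\zeta^{-j}y_j,\,V\Bigr]=e^{\zeta\theta_a}\bigl(z+\zeta^{-K}[y_K,V]\bigr).
\]
Taking $K$ large and summing over the terms, we get a real vector field $Z$ with
\[
  [Z,V]=(\cS\Pi_Lf^0)^\sharp+O(L^{-3p-1}),\qquad\|Z\|_{C^s}=O(\omega^s)\quad\text{for each }s .
\]
Let $\varphi=\varphi_L$ be the time-$\epsilon$ map of $Z$. Since $\epsilon\omega^{k+1}\to0$, we have $\varphi\to\mathrm{id}$ in $C^{k+1}$. Taylor's formula gives $\varphi^*V=V+\epsilon[Z,V]+O(\epsilon^2\omega^2)$ uniformly. Comparing this with \eqref{eq:U}, and using $\omega^2\le L^p$ and the $L^2$ bound in \eqref{eq:W}, we find
\begin{equation}\label{eq:close}
  \|\varphi^*V-U\|=O(\epsilon L^{-3p-1}+\epsilon^2L^p)=O(\epsilon L^{-3p-1}).
\end{equation}

\emph{Step 5: Conclusion.} Let $Q'$ be the orthogonal projection of $\Hodge'$ onto $\Hodge_L'$. Then $Q'\varphi^*V-U=Q'(\varphi^*V-U)$ lies in $\Hodge_L'$, so \eqref{eq:nik} and \eqref{eq:close} give
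\[
  \|Q'\varphi^*V-U\|_\infty=O(1/L).
\]
Set $F_L=F'\circ\varphi^{-1}$, which proves (i). The map $\varphi$ is an isometry from $g'$ to the metric of $F_L$. Thus (ii) follows from Lemma~\ref{lem:var} and Step~2, and the best fit of $V$ for $F_L$ satisfies $\varphi^*V^{(L)}=Q'\varphi^*V$. Step~3 now gives (iii).
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We can now identify the thresholds for which the SEC reproduces orbits.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(i)] For every embedding and every admissible $J$, we have $\|V_L-V\|_\Hodge=O(L^{-\infty})$. If $(\eta_L)$ is polynomial, then for all $s$ and $T$,
\[
  \|V_L-V\|_{C^s}=O(L^{-\infty}),\qquad\sup_{x\in\M,\ |t|\le T}\dist\bigl(\Phi_L^t(x),\Phi^t(x)\bigr)=O(L^{-\infty}).
\]
\item[(ii)] Suppose that $(\eta_L)$ is not polynomial; for example, $\eta_L=0$. Then there is a residual set of embeddings with the following property. For every admissible $J$ there are $L_n\to\infty$ such that $V_{L_n}=V^{(L_n)}$ and
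\[
  \lim_{n\to\infty}\diam\{\Phi^t_{L_n}(x):t\in\R\}=0\qquad\text{for almost every }x\in\Omega .
\]
Moreover, the number of pairwise disjoint trapping regions of $V_{L_n}$ tends to infinity.
\end{enumerate}
\end{theorem}

The two parts are proved in the next two subsections.

\subsection{Consistency for polynomial thresholds}

Let $C_1>0$ be the minimum over $\M$ of the smallest eigenvalue of $S$, and take $L$ so large that $\eta_L\le C_1/2$. The fields $W_\gamma=(S-\gamma)^{-1}V$, $0\le\gamma\le C_1/2$, form a bounded set in $C^\infty$. We have
\[
  V-(S_L-\gamma)W_\gamma=(S-S_L)W_\gamma=\sum_{j=1}^J\bigl((I-\Pi_L)\langle W_\gamma,\nabla\phi_j\rangle\bigr)\nabla\phi_j=O(L^{-\infty})
\]
uniformly in $\gamma$. Hence the component of $V$ in $\ker(S_L-\gamma)$ is $O(L^{-\infty})$, uniformly in $\gamma$. Since $S_L$ has at most $LJ+1$ distinct eigenvalues, \eqref{eq:VL} gives $\|V_L-V\|=O(L^{-\infty})$.

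If $\eta_L\ge L^{-A}$, the vector of frame coefficients in \eqref{eq:VL} has norm at most $L^{A/2}\|V\|$. By \eqref{eq:bern}, each Sobolev norm of $V_L$ grows at most polynomially in $L$. The inequality $\|W\|_{H^s}^2\le C\|W\|\,\|W\|_{H^{2s}}$, applied to $W=V_L-V$, gives the estimate in every $H^s$ and hence in every $C^s$. Gr\"onwall's inequality gives the estimate for orbits. This proves (i).

\subsection{Freezing for all other thresholds}

A \emph{cube} is the image of $[-1,1]^m$ under a smooth embedding in $\M$. A \emph{trap} for a vector field is a pair of cubes $\cC^-\subset\cC^+$ such that the field points strictly inward across each closed face of $\cC^+$, and strictly outward across each closed face of $\cC^-$. Then $\cC^+$ is forward invariant and $\cC^-$ is backward invariant. The entire orbit of each point of $\cC^-$ therefore lies in $\cC^+$. A trap persists under $C^0$-small changes of the field.

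Let $\mathcal R_J$ be the open set of embeddings for which $J$ is admissible. Let $\mathcal U_{J,n}$ consist of those $F\in\mathcal R_J$ for which there is $L\ge n$ such that:
\begin{itemize}
  \item $\lambda_{L-1}<\lambda_L$ and all eigenvalues of $G_L$ exceed $\eta_L$, so that $V_L=V^{(L)}$;
  \item $V^{(L)}$ has finitely many traps $(\cC_i^-,\cC_i^+)$, with the $\cC_i^+$ pairwise disjoint, and
  \begin{equation}\label{eq:cover}
    \diam\cC_i^+<1/n,\qquad\vol\Bigl(\Omega\setminus\bigcup_i\cC_i^-\Bigr)<2^{-n}.
  \end{equation}
\end{itemize}
Near such an $F$, the projections $\Pi_L$ and $\Pi_{J+1}$ vary continuously and $G_L$ remains invertible. Thus $V^{(L)}$ varies continuously in $C^0$, and $\mathcal U_{J,n}$ is open.

\begin{lemma}\label{lem:dense}
If $(\eta_L)$ is not polynomial, then $\mathcal U_{J,n}$ is dense in $\mathcal R_J$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flex}(a), it suffices to approximate an analytic flexible $F\in\mathcal R_J$ in $C^k$, for arbitrary $k\ge1$. Fix $b$ as in Proposition~\ref{prop:wall}, with
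\[
  b'(\pm\tfrac12)=\mp(\|V\|_\infty+2).
\]
Let $\Psi^\perp(x)$ be the component of $\Psi(x)$ orthogonal to $d\Psi(T_x\M)$, and put $\mathsf Q=\Psi^\perp\cdot\nabla^2\Psi$. The function $\tr\mathsf Q=-\Psi^\perp\cdot\Delta\Psi$ is analytic. At a maximum of $\Psi\cdot\Psi$ we have $\Psi^\perp=\Psi$, and there $\tr\mathsf Q=-\sum_j\lambda_j\phi_j^2<0$. So $\Omega_0=\{x\in\Omega:\tr\mathsf Q(x)\ne0\}$ is open and has full measure in $\Omega$.

Let $x\in\Omega_0$. The function $(m-2)\mathsf Q(\xi,\xi)+\tr\mathsf Q$ has mean $(2-2/m)\tr\mathsf Q\ne0$ on the unit sphere of $T_x\M$. Hence the flexible $\xi$ at which it is nonzero form an open dense set, and this set contains an orthonormal basis $\xi_1,\dots,\xi_m$. Let $s_l$ be the signed distance to a hypersurface through $x$ with normal $\xi_l$. The tensor $\kappa^{(l)}=(m-2)\,ds_l\otimes ds_l+g$ satisfies $\kappa^{(l)}(\nabla s_l,\cdot)=(m-1)\,ds_l=\frac12(\tr\kappa^{(l)})\,ds_l$. On a small neighborhood $U_x\subset\Omega_0$ of $x$, the $s_l$ are coordinates, each $\nabla s_l$ is flexible, and
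\[
  \langle\kappa^{(l)},\mathsf Q\rangle\ne0,\qquad m\|b'\|_\infty\,|\langle\nabla s_l,\nabla s_{l'}\rangle|\le1\quad(l\ne l').
\]

For small $\rho$, the cube $\cC_x(\rho)=\{\max_l|s_l|\le\rho\}\subset U_x$ lies between the $g$-balls about $x$ of radii $\rho/2$ and $2\sqrt m\rho$. By the Vitali covering theorem, finitely many disjoint cubes of this form, each of diameter less than $1/n$, cover $\Omega$ up to volume less than $2^{-n}$. For each selected cube, choose a cutoff $\chi\in C_c^\infty(U_x)$ equal to $1$ near the cube, with disjoint supports for different cubes. Assign to the cube the $2m$ adapted pairs
\[
  \bigl(\pm s_l-\rho,\ \ \chi\,\kappa^{(l)}/\langle\kappa^{(l)},\mathsf Q\rangle\bigr),\qquad1\le l\le m,
\]
with $s_l$ extended smoothly from a neighborhood of $\supp\chi$. Let $f^0=\chi_0\Psi^\perp$, where $\chi_0\in C_c^\infty(\Omega)$ equals $1$ on the supports of all these cutoffs.

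Apply Proposition~\ref{prop:wall}, and write $\delta=\delta_L$. Near a selected cube, $W=\varphi_L^*V^{(L)}$ satisfies
\[
  W=V+\sum_{l,\pm}b'\Bigl(\frac{\pm s_l-\rho}{\delta}\Bigr)(\pm\nabla s_l)+o(1).
\]
For $\delta<\rho$ and each $l$, at most one of the two signs contributes at any point. On the face $\pm s_l=\rho+\delta/2$ of $\cC_x(\rho+\delta/2)$, we therefore have
\[
  \langle W,\pm\nabla s_l\rangle\le\|V\|_\infty+b'(\tfrac12)+1+o(1)=-1+o(1).
\]
In the same way, $\langle W,\pm\nabla s_l\rangle\ge1-o(1)$ on the corresponding face of $\cC_x(\rho-\delta/2)$. The images of these two cubes under $\varphi_L$ form a trap for $V^{(L)}$. Since $\delta\to0$ and $\varphi_L\to\mathrm{id}$ in $C^1$, the traps are disjoint and satisfy \eqref{eq:cover} for all large gapped $L$.

It remains to choose $L$. Let $A$ be the exponent in Proposition~\ref{prop:wall}. As $(\eta_L)$ is not polynomial, there are arbitrarily large $L_0$ with $\eta_{L_0}<L_0^{-2A}$. For a gapped $L\in(L_0,L_0^2]$, monotonicity gives $\eta_L<L^{-A}$. Thus $F_L\in\mathcal U_{J,n}$ for arbitrarily large $L$, and $F_L\to F$ in $C^k$.
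\end{proof}

The sets $\mathcal R_J\setminus\mathcal U_{J,n}$ are nowhere dense, so the complement of their union over $J$ and $n$ is residual. Let $F$ lie in this complement and let $J$ be admissible. Then $F\in\mathcal U_{J,n}$ for every $n$; call the corresponding resolution $L_n$. By \eqref{eq:cover} and the Borel--Cantelli lemma, almost every $x\in\Omega$ lies in an inner cube for all large $n$. Its orbit under $V_{L_n}$ then has diameter less than $1/n$. Each cube has volume $O(n^{-m})$, so the number of traps tends to infinity. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Mean orbit error}

The error studied in \cite[Proposition~5.6]{DGGS} is
\[
  \varepsilon_L(t)=\int_\M\|F(\Phi^t(x))-F(\Phi_L^t(x))\|_1\,d\nu(x),
\]
where $\|\cdot\|_1$ is the $\ell^1$ norm on $\R^d$.

\begin{corollary}\label{cor:mean}
In the setting of Theorem~\ref{thm:main}(ii), for every $t$,
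\[
  \liminf_{n\to\infty}\varepsilon_{L_n}(t)\ge\int_\M\|F(\Phi^t(x))-F(x)\|_1\,d\nu(x).
\]
In particular, $\varepsilon_L(t)$ does not tend to $0$ unless $\Phi^t$ is the identity.
\end{corollary}

\begin{proof}
Apply Fatou's lemma on $\Omega$. The integrand on the right vanishes outside $\Omega$.
\end{proof}

\begin{remark}
The restriction $m\ge2$ is necessary. Every closed curve is isometric to a circle, where the elements of $\Hodge_L$ are trigonometric polynomials of degree at most $L+J$. Rapid $L^2$ convergence then implies $C^\infty$ convergence for all thresholds. Assumption~\ref{A2}, on the other hand, enters only through Lemma~\ref{lem:flex}. If genericity refers to Riemannian metrics instead of embeddings, the same proof works for all $m\ge2$ with $h=\sigma\epsilon h^{\rm rip}+\sigma h^{\rm wall}$.
\end{remark}

\begin{remark}
In \cite[Section~3.4]{DGGS}, the pseudoinverse of $G_L$ is identified with a finite section of the pseudoinverse of the full Gram operator. This would bound the nonzero eigenvalues of $G_L$ away from zero, so that Theorem~\ref{thm:main}(i) would give orbit convergence for $V^{(L)}$. By part (ii), the identity fails for generic embeddings. The $L^2$ convergence of $V^{(L)}$ does not depend on it.
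\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that the Gram threshold of the SEC is needed even in exact arithmetic, with noiseless data and exact eigenfunctions. Any polynomial threshold gives the correct orbits. If the threshold is removed faster, in particular if it is removed before the limit $L\to\infty$, then for generic geometry the learned flow acquires arbitrarily many small trapping regions. The $L^2$ error gives no warning, since it decays faster than every power of $L$ in both regimes. These conclusions are consistent with the $L^2$ convergence in \cite{DGGS}, and with the accurate orbits in the experiments there, which use $\eta=0.01$ and $\eta=0.05$.

The negative result has limits. It is a statement of Baire category along a subsequence of resolutions, and it gives no estimate of the first resolution at which freezing appears. It concerns the scheme with exact spectral data; we have not treated graph Laplacians or the extension of the learned field away from the manifold. Two questions seem natural. The first is whether freezing can occur for a fixed analytic embedding, such as a torus of revolution. The second is whether it has positive probability for natural random models of smooth embeddings.

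\appendix
\section{Proof of Proposition~\ref{prop:inverse}}\label{app}

We need one fact about polynomials. On a Euclidean plane, let $\Box=\partial_1^2+\partial_2^2$.

\begin{lemma}\label{lem:plane}
Let $n\ge1$. On a Euclidean plane, let $u$ be a homogeneous polynomial of degree $n$, and let $v$ be a homogeneous polynomial vector field of degree $n-1$. If
\begin{equation}\label{eq:plane}
  -2|\xi|^{-2}u(\xi)\,\xi+\frac1n\nabla u(\xi)+v(\xi)=0,\qquad\divr v=\frac{(-1)^{n+1}}n\Box u
\end{equation}
for $\xi\ne0$, then $u=0$ and $v=0$.
\end{lemma}

\begin{proof}
We have $\divr(|\xi|^{-2}u\,\xi)=n|\xi|^{-2}u$. Taking the divergence of the first equation therefore gives $2n^2u=(1+(-1)^{n+1})|\xi|^2\Box u$. If $n$ is even, then $u=0$. If $n$ is odd, use $|\xi|^2\Box u=n^2u+\partial_\vartheta^2u$, where $\vartheta$ is the polar angle. It shows that $u$ is constant on the unit circle, and $u=0$ because $u$ is odd. The first equation then gives $v=0$.
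\end{proof}

\paragraph{Reduction to a local statement.}
Fix $x_0\in\M$ and local coordinates. Given $\xi\in\cO\cap T_{x_0}\M$ and a plane $H\subset T_{x_0}\M$ containing $\xi$, let $\theta$ be the signed distance to a hypersurface through $x_0$ with normal $\xi$. Choose a local unit field $e\perp\nabla\theta$ with $e(x_0)\in H$, and put
\[
  \kappa=\chi\,(d\theta\otimes d\theta+e^\flat\otimes e^\flat),
\]
where $\chi=1$ near $x_0$ and $\supp\chi$ is small. This pair is adapted, and $\nabla\theta\in\cO$ on $\supp\kappa$. At $x_0$, the principal part of $P$ is the operator $\Box$ of the plane $H$, and that of $P_n$ is $(-2\partial_\xi)^n\Box$.

Consider germs at $x_0$ of scalar linear differential expressions in the unknown $f$. Let $\mathcal I$ be the set generated, under sums, differentiation, and multiplication by smooth functions, by the components of $f\cdot d\Psi$ and of $D_nf$, for all $n$ and all the pairs just described. Write $\equiv$ for equality modulo $\mathcal I$. It suffices to prove that $f_j\equiv0$ for every $j$. Indeed, this gives an identity of the form \eqref{eq:inverse} on a neighborhood of $x_0$ on which the finitely many cutoffs involved equal $1$, and a partition of unity finishes the proof.

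We use the following consequence of Cramer's rule. Suppose that finitely many expressions satisfy, modulo $\mathcal I$, a family of linear relations with smooth coefficients. If the \emph{frozen system}, obtained by evaluating the coefficients at $x_0$, has only the zero solution, then each of the expressions lies in $\mathcal I$. By continuity, the frozen relations that come from $\xi\in\cO$ imply the same relations for every unit vector $\xi$.

\paragraph{The case $m\ge3$.}
We show by induction on $n\ge0$ that
\begin{equation}\label{eq:ind3}
  f\cdot\partial^\beta\Psi\equiv0,\qquad1\le|\beta|\le n+1 .
\end{equation}
For $n=0$ this holds by definition. Assume it for some $n$. By the Leibniz rule, for $\beta\ne0$,
\[
  \partial^\alpha f\cdot\partial^\beta\Psi\equiv
  \begin{cases}0,&|\alpha|+|\beta|\le n+1,\\(-1)^{|\alpha|}f\cdot\partial^{\alpha+\beta}\Psi,&|\alpha|+|\beta|=n+2.\end{cases}
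\]
Every term of \eqref{eq:Dn} has total order at most $n+2$ and differentiates $\Psi$ at least once. So the relations $D_nf\equiv0$ become linear relations among the expressions $f\cdot\partial^\gamma\Psi$ with $|\gamma|=n+2$.

Let the symmetric $(n+2)$-tensor $\mathsf S$ on $T_{x_0}\M$ solve the frozen system. For a plane $H$ with orthonormal basis $e_1,e_2$, put
\[
  u(\xi)=\sum_{i=1}^2\mathsf S(e_i,e_i,\xi,\dots,\xi),\qquad\xi\in H .
\]
If $n=0$, the frozen system says that $u=0$. If $n\ge1$, take its components along $H$ and divide by $(-2)^{n-1}$. The three terms of \eqref{eq:Dn} then give the three terms of the first equation in \eqref{eq:plane}, with $v=(-1)^{n+1}n^{-1}\nabla u$. The second equation is automatic, so $u=0$ by Lemma~\ref{lem:plane}.

Thus $s(\xi)=\mathsf S(\xi,\dots,\xi)$ is harmonic on every plane through the origin. On every great circle of the unit sphere $S^{m-1}$ it satisfies $s''=-(n+2)^2s$. Equivalently, $\Hess s=-(n+2)^2s\,g_{S^{m-1}}$. On this sphere, the Ricci identity reads $\divr\Hess s=d\tr\Hess s+(m-2)\,ds$, and it gives
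\[
  (m-2)\bigl((n+2)^2-1\bigr)\,ds=0 .
\]
Hence $s$ is constant on the sphere, and the Hessian equation forces $s=0$. So $\mathsf S=0$, which proves \eqref{eq:ind3} for $n+1$.

The eigenfunctions are analytic, and no nontrivial combination of $\phi_1,\dots,\phi_J$ is constant. Therefore the vectors $\partial^\beta\Psi(x_0)$, $\beta\ne0$, span $\R^J$. Now \eqref{eq:ind3} gives $f_j\equiv0$.

\paragraph{The case $m=2$.}
Here $\kappa=g$ near $x_0$, so $P=-\Delta$ for all our pairs. By \eqref{eq:Pn}, $P_n=\tilde P_nP$, where $\tilde P_n$ has order $n$ and principal part $(-2\nabla_{\nabla\theta})^n$. We show by induction on $n\ge0$ that
\begin{equation}\label{eq:ind2}
  f\cdot\partial^\beta P\Psi\equiv0\quad(|\beta|\le n-1),\qquad
  \partial^\alpha Pf\cdot\partial_l\Psi\equiv0\quad(|\alpha|\le n-2,\ l=1,2).
\end{equation}
For $n=0$ there is nothing to prove, and $D_0f\equiv0$ gives the case $n=1$. Assume \eqref{eq:ind2} for some $n\ge1$. The relations $D_nf\equiv0$ become linear relations among the expressions $f\cdot\partial^\beta P\Psi$ with $|\beta|=n$ and $\partial^\alpha Pf\cdot\partial_l\Psi$ with $|\alpha|=n-1$. Encode a solution of the frozen system by the polynomial $u$ and the vector field $v$ that correspond to
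\[
  u(\xi)\leftrightarrow f\cdot\partial_\xi^nP\Psi,\qquad\langle v(\xi),e\rangle\leftrightarrow\partial_\xi^{n-1}Pf\cdot\partial_e\Psi .
\]
By \eqref{eq:Dn}, they satisfy the first equation in \eqref{eq:plane}.

For $n=1$ the second equation holds trivially. For $n\ge2$ we add the following relations to the system. If $|\alpha|=n-2$, then
\[
  \sum_{k,l}g^{kl}\,\partial_k\partial^\alpha Pf\cdot\partial_l\Psi
  \equiv-\partial^\alpha Pf\cdot P\Psi
  \equiv(-1)^{n+1}\sum_{k,l}g^{kl}\,f\cdot\partial_k\partial_l\partial^\alpha P\Psi .
\]
The first step uses the Leibniz rule with the second part of \eqref{eq:ind2}, and the second step uses it with the first part. When frozen at $x_0$, these relations give the second equation in \eqref{eq:plane}. By Lemma~\ref{lem:plane}, $u=0$ and $v=0$. This proves \eqref{eq:ind2} for $n+1$.

Near $x_0$, the components $-\lambda_j\phi_j$ of $P\Psi$ are analytic and linearly independent. Hence the vectors $\partial^\beta P\Psi(x_0)$ span $\R^J$, and again $f_j\equiv0$. \qed

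\end{document}
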